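# A Greedy (1/2 − ε)-Approximation for Capacitated Dynamic Assortment Planning Under Markov Chain Choice and Arbitrary Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

A retailer stocks at most $C$ units of $n$ products. A random stream of customers then substitutes among the products left in stock, according to a Markov chain choice model. We give a randomized greedy algorithm that attains a $1/2-\epsilon$ fraction of the optimal expected revenue, for arbitrary prices and arbitrary demand. Demand is given as an explicit list of scenarios and may be correlated across products. The running time is polynomial in the input size, which counts every listed customer, and in $1/\epsilon$. The guarantee equals the best one known for a single customer. To our knowledge, no polynomial-time constant factor was known for general prices without an assumption on demand, even under Multinomial Logit choice.

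The same inventory, with every available product shown to every customer, earns a $1/3-\epsilon$ fraction of the revenue of a retailer who learns the demand after stocking and personalizes assortments adaptively. This yields a $(1/3-\epsilon)/K$-approximation for mixtures of $K$ Markov chain or logit models. Finally, if the bound on the number of units is replaced by a knapsack constraint, the problem with correlated demand is NP-hard to approximate within any constant.

**Keywords:** Inventory management, stock-out substitution, Markov chain choice, submodularity, approximation algorithm.

## 1 Introduction

When a product sells out, its customers turn to other products and hasten further stock-outs. Dynamic assortment planning, which goes back to Mahajan and van Ryzin (2001), asks for initial inventory levels that anticipate this effect. The expected revenue is in general neither monotone nor submodular, and it has no convenient closed form.

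Aouad, Levi and Segev (2018) obtained the first constant-factor approximation under the Multinomial Logit (MNL) model. Their ratio is $0.122-\epsilon$, and it requires the number of customers to have an increasing failure rate (IFR). They observed that revenue has a restricted form of submodularity on expensive products, and they used the IFR property to handle the cheap ones. They asked whether the restricted properties extend to Markov chain choice and to mixtures of logits, whether IFR can be dropped, and whether more general constraints can be accommodated.

Behind these questions is a broader one: how much harder is it to plan for a random stream of customers than for one? For Markov chain choice with a bound on the number of units, we show that the best known single-customer guarantee carries over with no loss.

### 1.1 Results and techniques

The model is defined in Section 1.2. There, $R(u)$ is the expected revenue of the inventory vector $u$, and $\mathrm{OPT}$ is its maximum over vectors with at most $C$ units. The larger benchmark $\mathrm{OPT}^{\mathrm{ad}}$ also lets the retailer control the assortments.

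**Theorem 1.1.** *Consider Markov chain choice, a bound of $C$ on the number of units, and an arbitrary explicitly listed demand. For any $\epsilon\in(0,1/3)$ and $\delta\in(0,1)$, a randomized algorithm computes a feasible inventory vector $u$ that, with probability at least $1-\delta$, satisfies*
$$R(u)\ge(1/2-\epsilon)\cdot\mathrm{OPT}\qquad\text{and}\qquad R(u)\ge(1/3-\epsilon)\cdot\mathrm{OPT}^{\mathrm{ad}}.$$
*Its running time is polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$.*

With one customer, the problem is cardinality-constrained assortment optimization under Markov chain choice. The best ratio we know of there is $1/2-\epsilon$ (Désir et al. 2020, Udwani 2025), so a better first factor would also improve the static problem. For general prices, the best earlier dynamic guarantees under Markov chain choice were about $0.243$ for deterministic or Poisson demand and $0.216$ for IFR demand (Feldman et al. 2026).

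**Corollary 1.2.** *Under the same constraint and demand model, mixtures of $K$ Markov chain or MNL models admit a randomized polynomial-time $(1/3-\epsilon)/K$-approximation. The guarantee also holds against the adaptive benchmark.*

The dependence on $K$ is essentially best possible. Already for one customer and a mixture of logits, no ratio $K^{-(1-\epsilon)}$ is attainable unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Désir et al. 2022).

**Theorem 1.3.** *Replace the bound on the number of units by a knapsack constraint $\sum_i b_iu_i\le B$, or by separate upper bounds on the $u_i$. Under Markov chain choice with scenario-dependent first choices, it is NP-hard to approximate the optimal expected revenue within any constant factor. The number of scenarios needed depends only on that factor.*

In contrast, the static problem has a $(1/2-\epsilon)$-approximation under a knapsack constraint (Udwani 2025).

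**Technical approach.** Under Markov chain choice, sales do not depend on the order in which customers are moved. It follows that the marginal revenue of a unit equals its price minus the value of sending one customer from that product into the stock left at the end of the season. This identity holds for every demand.

We examine products in an order given by a static optimal stopping index, and stock each one against a threshold $\tau$. Along this order, revenue has enough monotonicity and diminishing returns for an exchange argument against the optimum.

The remaining difficulty is the cheap products. They are unattractive for one customer but become valuable once other products sell out. We show that a cheap unit is worth at most an average of the values of the *last stocked* units of other products. The usual threshold rule only bounds the value of the *next* unit. We therefore overstock each product fractionally, until its last unit is worth exactly $\tau$, and show that its earlier units pay for the excess. This step takes the place of the IFR assumption.

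### 1.2 Problem formulation

Product $i\in[n]$ has price $r_i\ge0$. State $0$ represents leaving without a purchase. A feasible inventory is a vector $u\in\mathbb Z_+^n$ with $|u|=\sum_iu_i\le C$, where $C\ge1$ is an integer.

**Consumption process.** We are given transition probabilities $\rho_{ij}$ on $[n]\cup\{0\}$, such that $0$ is absorbing and is reached almost surely from every state. Customers are served one at a time. Each starts at her first choice and follows the chain until she reaches either a product in stock, of which she buys one unit, or state $0$. Her *walk* is the whole trajectory of the chain, including the part after her purchase.

MNL with weights $w_j$ is the case in which the first choice and every transition lead to $j$ with probability $w_j/(1+\sum_lw_l)$.

**Demand.** The input lists scenarios $\omega$ with probabilities $q_\omega$. Scenario $\omega$ has $M_\omega$ customers, and the $t$-th draws her first choice independently from a listed distribution $\lambda^{\omega,t}$ on $[n]\cup\{0\}$. Transitions are independent of the demand and of each other.

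The total $T=\sum_\omega M_\omega$ is at most the input size. No product can sell more than $T$ units, so we may assume $C\le nT$. The classical model has identically distributed customers whose number has an arbitrary law on $\{0,\dots,\bar M\}$, and it fits with $T\le\bar M^2$. Any listed joint distribution of the products' primary demands fits as well.

**Objectives.** We write $R(u)$ for the expected revenue and $\mathrm{OPT}$ for its maximum over feasible $u$. An *adaptive policy* chooses a feasible inventory and then learns the scenario and all first choices. It offers each customer any subset of the products in stock, and may base this subset on the transitions of earlier customers and on private randomness. The best expected revenue of such a policy is $\mathrm{OPT}^{\mathrm{ad}}\ge\mathrm{OPT}$.

### 1.3 Related literature

**MNL choice.** Aouad and Segev (2023) give an approximation scheme for general demand, whose running time is exponential in the logarithm of the ratio between the extreme preference weights. Sun et al. (2024) obtain $0.474-\epsilon$ for deterministic demand, improve the IFR ratio, and handle budget constraints. They list a constant factor for general demand as open. Sun and Udwani (2026) report further improvements by Zuo et al., to $1/2-\epsilon$ for IFR demand and $1-1/e-\epsilon$ for deterministic demand. The last ratio is better than ours in that special case.

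**Beyond MNL.** Feldman et al. (2026) turn an $\alpha$-approximation for the static problem into a $0.486\alpha$-approximation for deterministic or Poisson demand, and a $0.4328\alpha$-approximation for IFR demand. Mouchtaki et al. (2026) study Markov chain choice with stocking costs and prove additive regret bounds.

The closest work is by Sun and Udwani (2026). For *uniform* prices and any distribution of the number of customers, they show that expected sales under Markov chain choice are submodular. They estimate sales by sampling and obtain a ratio of $1-1/e-\epsilon$. Our Corollary 2.4 contains their submodularity result as the case of constant prices. With general prices both monotonicity and submodularity fail, and that is the case addressed here.

**Borrowed tools.** Threshold algorithms that scan products in a suitable order were developed for the static problem by Désir et al. (2020) and Udwani (2025). Our order follows the largest-index construction for Gittins indices (Varaiya et al. 1985). Lemma 2.2 is the abelian property of Diaconis and Fulton (1991), in the least-action form of Fey et al. (2010). We round by the pipage method (Ageev and Sviridenko 2004, Calinescu et al. 2011).

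## 2 Preliminaries

### 2.1 Excessive price vectors

A *price vector* is a non-negative function $p$ on $[n]\cup\{0\}$ with $p_0=0$. For $A\subseteq[n]$, let $P_i(l,A)$ be the probability that the chain started at $i$ first meets $A\cup\{0\}$ at $l$, where time zero counts. Set
$$V^p_i(A)=\sum_{l\in A}P_i(l,A)\,p_l .$$
We write $R^p$ for the expected revenue under prices $p$. The superscript is omitted when $p=r$.

A function $f$ is *superharmonic* at a product $i$ if $f_i\ge\sum_j\rho_{ij}f_j$, and *harmonic* there if equality holds. It is *excessive* if it is non-negative and superharmonic at every product. The function $V^p(A)$ is harmonic outside $A$ and equals $p$ on $A$. By optional stopping, if $f$ is superharmonic at all products outside $B$, then
$$f_i\ge\sum_{l\in B\cup\{0\}}P_i(l,B)\,f_l, \tag{1}$$
with equality if $f$ is harmonic outside $B$. In particular, if $h$ is excessive and $p\le h$ on $A$, then $V^p(A)\le h$.

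**Lemma 2.1.** *Let $f$ be an excessive price vector. Then $V^f(A)$ is excessive, and $V^f(A)\le V^f(B)\le f$ whenever $A\subseteq B$.*

*Proof.* The upper bound follows from (1). For $i\in A$ we have $V_i^f(A)=f_i\ge\sum_j\rho_{ij}f_j\ge\sum_j\rho_{ij}V^f_j(A)$, and elsewhere $V^f(A)$ is harmonic. Finally, $V_i^f(A)=\sum_{l\in B}P_i(l,B)V_l^f(A)\le V_i^f(B)$. ∎

### 2.2 The marginal value of a unit

**Stack coupling.** Give each product $i$ an infinite stack of independent cards, each naming state $j$ with probability $\rho_{ij}$. Place all customers at their first choices. A *move* from $i$ sends one customer at $i$ to the state named on the top unread card of that stack.

For $y\in\mathbb Z_+^n$, let $N_i(y)$ be the number of first choices equal to $i$, plus the number of cards naming $i$ among the top $y_j$ cards of all stacks $j$. After $y_j$ moves from each product $j$, exactly $N_i(y)-y_i$ customers are at $i$.

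Fix an inventory $u$. A move from $i$ is *legal* if more than $u_i$ customers are at $i$. A vector $y$ is *stable* if $N(y)-y\le u$. If buyers remain at the product they buy, the consumption process is a sequence of legal moves that ends in a stable vector. We denote this vector by $y(u)$, and the set of products with unsold stock by $A(u)$.

**Lemma 2.2.** *If $y$ results from legal moves and $y'$ is stable, then $y\le y'$. Hence every legal sequence that ends in a stable vector ends in $y(u)$. Moreover, $A(u)\subseteq A(u')$ whenever $u\le u'$.*

*Proof.* Suppose that some legal move, from $i$, is the first to exceed $y'$. The vector $\bar y$ just before it has $\bar y\le y'$ and $\bar y_i=y'_i$. Then $N_i(y')-y'_i\ge N_i(\bar y)-\bar y_i>u_i$, which contradicts stability. Applying this in both directions gives uniqueness.

Product $i$ sells $\min\{u_i,N_i(y(u))\}$ units, so $A(u)=\{i:N_i(y(u))<u_i\}$. If $u\le u'$, then $y(u)$ is stable for $u'$. Thus $y(u')\le y(u)$, and the inclusion follows. ∎

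For every product $i$, stocked or not, define
$$D_i^p(u)=p_i-\mathbb E\big[V_i^p(A(u))\big].$$

**Lemma 2.3.** *If $u_i\ge1$, then $R^p(u)-R^p(u-e_i)=D_i^p(u)$.*

*Proof.* Run the process with inventory $u$. Its moves are also legal for $u-e_i$. Given everything observed, the unread cards are still independent with their original distributions.

If $i\in A(u)$, the final vector is stable for $u-e_i$. The revenue is then unchanged, and $p_i-V_i^p(A(u))=0$.

Otherwise, take one customer at $i$ and move her until she reaches $A(u)\cup\{0\}$. These moves are legal for $u-e_i$ and end in a stable vector, so by Lemma 2.2 they produce the sales under $u-e_i$. The revenue falls by $p_i$ and rises by $V_i^p(A(u))$ in conditional expectation. ∎

**Fractional inventories.** For $x\in\mathbb R_+^n$, let $U_i(x)=\lfloor x_i+\zeta_i\rfloor$, where the $\zeta_i$ are independent and uniform on $[0,1)$. Set $A(x)=A(U(x))$, and define $R^p(x)$ and $D^p_i(x)$ by averaging over $\zeta$. Both functions are affine in each coordinate between consecutive integers.

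Since $U$ is monotone and $U(x+e_i)=U(x)+e_i$, the inclusion in Lemma 2.2 and the identity in Lemma 2.3 hold for fractional vectors. Also, $A(x)$ lies in the support of $x$. Lemmas 2.1–2.3 now give the following.

**Corollary 2.4.** *If $f$ is an excessive price vector, then every $D_i^f$ is non-negative and non-increasing. Thus $R^f$ is non-decreasing and concave in each coordinate, and its mixed second differences are non-positive.*

## 3 Core Algorithm with Evaluation Oracle

In this section an oracle returns $R(x)$ within an additive error of $\eta/2$. Appendix A implements the oracle, finds the threshold, and completes the proof of Theorem 1.1.

**Theorem 3.1.** *Let $(Z,c)$ be either $(\mathrm{OPT},2)$ or $(\mathrm{OPT}^{\mathrm{ad}},3)$. Suppose that $\tau>0$ satisfies $Z/(cC)-\eta<\tau\le Z/(cC)$. Then the algorithm below returns a feasible $u$ with $R(u)\ge Z/c-(2C+n)\eta$.*

### 3.1 Overview of the algorithm

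The algorithm maintains a fractional inventory $x$ with support $S$, starting from $x=0$. A product $i\notin S$ is *expensive* if $r_i>V_i(S)$, and *cheap* otherwise. The *index* of an expensive product is
$$\frac{r_i-V_i(S)}{P_i(0,S)}.$$
Lemma 3.2 shows that the denominator is positive whenever it is used. Each round has three steps.

**Step 1: Choosing a product.** If every unexamined product is cheap, stop and call the run *exhausted*. Otherwise, examine an unexamined expensive product $k$ of largest index.

**Step 2: Choosing its level.** For $t\in[C]$, let $d_t=R(x+te_k)-R(x+(t-1)e_k)$. Compute estimates $\tilde d_t$ with error at most $\eta$.

- If $\tilde d_1<\tau$, *reject* $k$ and start the next round.
- If $\tilde d_t\ge\tau$ for all $t$, set $s=C$.
- Otherwise, let $t\ge1$ be smallest with $\tilde d_{t+1}<\tau$. Set $s=t+\alpha$, where $\alpha\in[0,1)$ solves
$$(1-\alpha)\tilde d_t+\alpha\tilde d_{t+1}=\tau. \tag{2}$$

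**Step 3: Stocking.** *Accept* $k$, add it to $S$, and set $x_k=\min\{s,C-|x|\}$. If now $|x|=C$, stop and call the run *full*.

When the run stops, $x$ is rounded as in Section 3.6. Under MNL, Step 1 simply scans products by decreasing price, for as long as the price exceeds the static revenue of $S$.

**Concluding the proof of Theorem 3.1.** Write $\bar\tau=\tau+\eta$. We prove below that every run satisfies
$$R(x)\ge(\tau-\eta)|x|. \tag{3}$$
We also prove that in an exhausted run, for every $v\in\mathbb Z_+^n$,
$$R(v)\le R(x)+\bar\tau|v|, \tag{4}$$
$$\text{every adaptive policy that stocks }v\text{ earns at most }R(x)+\bar\tau(|x|+|v|). \tag{5}$$

In a full run, (3) gives $R(x)\ge Z/c-2C\eta$. In an exhausted run, (4) or (5) gives
$$R(x)\ge Z-(c-1)\bar\tau C\ge Z/c-2C\eta .$$
Rounding loses at most $n\eta$ by Lemma 3.7. ∎

### 3.2 Restricted monotonicity and diminishing returns

Renumber the products so that round $k$ examines product $k$, for $k=1,\dots,m$. Let $S_k$ and $x^k$ be the values of $S$ and $x$ after round $k$. Let $\theta_k$ be the index of product $k$ in that round. Define
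$$h_i^{S,\theta}=V_i(S)+\theta P_i(0,S),\qquad h^k=h^{S_{k-1},\theta_k}.$$
Thus $h^{S,\theta}$ is harmonic outside $S$, equals $r$ on $S$, and equals $\theta$ at state $0$.

**Lemma 3.2.** *All indices in Step 1 are well defined. The function $h^k$ is excessive, equals $r$ on $S_{k-1}\cup\{k\}$, and is at least $r$ on $\{k,\dots,n\}$. Each $V(S_k)$ is excessive, and $V(S_{k-1})\le V(S_k)$.*

*Proof.* First, if $h^{S,\theta}$ is excessive, then so is $h^{S,\theta'}$ for $0\le\theta'\le\theta$. Indeed, $h^{S,\theta'}$ is harmonic outside $S$, is at most $h^{S,\theta}$, and agrees with it on $S$.

We maintain the invariant that, for some $\theta\ge0$, the function $h^{S,\theta}$ is excessive and is at least $r$ on all unexamined products. Initially, $\theta=\max_ir_i$ works, since the function is then constant.

Assume the invariant before round $k$. An unexamined expensive product $i$ has $V_i(S)<r_i\le V_i(S)+\theta P_i(0,S)$. Hence $P_i(0,S)>0$ and its index is at most $\theta$. So $0<\theta_k\le\theta$, and $h^k$ is excessive.

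On unexamined expensive products, $h^k\ge r$ because $\theta_k$ is the largest index, and equality holds at $k$. On cheap products, $h^k\ge V(S)\ge r$. Whether or not $k$ is accepted, $h^k$ is harmonic outside $S_k$ and equals $r$ on $S_k$. By (1), $h^k=h^{S_k,\theta_k}$, which restores the invariant.

Taking $\theta'=0$ shows that $f=V(S_k)$ is excessive. Since $f=r$ on $S_{k-1}$, we have $V(S_{k-1})=V^f(S_{k-1})\le f$. ∎

On vectors supported in $S_k$ we have $R=R^f$ with $f=V(S_k)$, so Corollary 2.4 applies to them. The next lemma lets the larger of two inventories stock arbitrary products.

**Lemma 3.3.** *Let $k\le m$, and let $p$ be a price vector with $p\ge V(S_{k-1})$ and $p_k=r_k$. If $a$ is supported in $S_{k-1}\cup\{k\}$ and $w\ge a$, then $D_k^p(w)\le D_k(a)$.*

*Proof.* Let $A=A(a)$ and $A'=A(w)$, so that $A\subseteq A'$. It suffices to show $V_k^p(A')\ge V_k(A)$ in every realization.

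If $k\in A'$, the left side is $r_k=h^k_k$. This is at least $V_k(A)$, because $h^k$ is excessive and equals $r$ on $A$.

If $k\notin A'$, then $A\subseteq S_{k-1}$. With $f=V(S_{k-1})$, Lemma 2.1 gives $V_k^p(A')\ge V_k^f(A')\ge V_k^f(A)=V_k(A)$. ∎

Let $\hat x^k=x^k$ if $k$ is accepted, and $\hat x^k=x^k+e_k$ if it is rejected.

**Lemma 3.4.** *Every run satisfies (3). In an exhausted run, for every $k\le m$,*
$$D_k^p(w)\le\bar\tau\qquad\text{whenever }p\ge V(S_{k-1}),\ p_k=r_k\text{ and }w\ge\hat x^k. \tag{6}$$

*Proof.* Let $k$ be accepted, and put $F(z)=R(x^{k-1}+ze_k)-R(x^{k-1})$. If $s=t+\alpha$, then by (2),
$$\sum_{j=1}^{t}\tilde d_j+\alpha\tilde d_{t+1}=\sum_{j=1}^{t-1}\tilde d_j+\alpha\tilde d_t+\tau\ge(t+\alpha)\tau .$$
The coefficients on the left sum to $s$, so $F(s)\ge(\tau-\eta)s$. The same bound is immediate when $s=C$. Since $F$ is concave and $F(0)=0$, we get $F(x_k)\ge(\tau-\eta)x_k$. Summing over the accepted products proves (3).

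By Lemma 3.3, inequality (6) follows from $D_k(\hat x^k)\le\bar\tau$. If $k$ is rejected, then $D_k(\hat x^k)=d_1\le\bar\tau$. If $k$ is accepted in an exhausted run, then $x_k=t+\alpha$ with $t\ge1$. In that case (2) gives $D_k(x^k)=(1-\alpha)d_t+\alpha d_{t+1}\le\bar\tau$. ∎

In Sections 3.3–3.5 the run is exhausted, $S=S_m$, and $v\in\mathbb Z_+^n$ is arbitrary.

### 3.3 Competing against expensive products

We replace $v$ by $x$ one examined product at a time, raising prices as we go. Let $v^k$ be $v$ with its first $k$ coordinates set to zero. Define
$$p_j^k=\begin{cases}V_j(S_k),&j\le k,\\ \max\{r_j,V_j(S_k)\},&j>k,\end{cases}\qquad\qquad\Phi_k=R^{p^k}(x^k+v^k).$$
Note that $\Phi_0=R(v)$.

**Lemma 3.5.** $\Phi_{k-1}\le\Phi_k+\bar\tau v_k$ *for every $k\in[m]$.*

*Proof.* Write $p=p^{k-1}$ and $w=x^k+v^k$. By Lemma 3.2, $V(S_{k-1})\le p\le h^k$. Product $k$ is expensive in round $k$, so $p_k=r_k=h_k^k$.

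Since $h^k$ is excessive, $V_k^p(A)\le h_k^k=p_k$ for every set $A$. Thus $D_k^p\ge0$ everywhere, and $R^p$ is non-decreasing in coordinate $k$. The vector $w+v_ke_k$ arises from $x^{k-1}+v^{k-1}$ by adding $x_k$ to that coordinate. Therefore
$$\Phi_{k-1}\le R^p(w+v_ke_k)=R^p(w)+\sum_{t=1}^{v_k}D_k^p(w+te_k)\le R^p(w)+\bar\tau v_k .$$
The last step uses (6), which applies because $w+te_k\ge\hat x^k$ for $t\ge1$.

Finally, $w$ is supported in $S_k\cup\{k+1,\dots,n\}$. On $S_k$, both $p$ and $p^k$ equal $r$. For $j>k$, we have $p_j\le p_j^k$ by Lemma 3.2. Prices do not affect sales, so $R^p(w)\le\Phi_k$. ∎

### 3.4 Competing against cheap products

**Lemma 3.6.** *Let $g$ be an excessive price vector that is harmonic outside $B$. For every product $j$ and every inventory $w$,*
$$D_j^g(w)\le\sum_{l\in B}P_j(l,B)\,D_l^g(w).$$

*Proof.* By (1), $g_j=\sum_{l\in B}P_j(l,B)g_l$. By Lemma 2.1, $V^g(A)$ is excessive for every $A$, so $V_j^g(A)\ge\sum_{l\in B}P_j(l,B)V_l^g(A)$. Subtract, set $A=A(w)$, and take expectations. ∎

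**Proof of (4).** All unexamined products are cheap, so $p^m$ equals the excessive vector $f=V(S)$. Let $w\ge x$. For each $l\in S$, inequality (6) gives $D_l^f(w)\le\bar\tau$. By Lemma 3.6 with $B=S$, we then have $D_j^f(w)\le\bar\tau$ for *every* product $j$.

Adding the units of $v^m$ to $x$ one at a time gives
$$\Phi_m=R^f(x+v^m)\le R^f(x)+\bar\tau|v^m|=R(x)+\bar\tau|v^m|.$$
Together with Lemma 3.5, summed over $k$, this proves (4). ∎

### 3.5 Competing against adaptive policies

We now prove (5). Let $Q_0$ be the set of rejected products stocked by $v$. Consider the optimal stopping problem in which the chain may be stopped at any $j\in S\cup Q_0$ for reward $r_j$, and absorption pays nothing. Let $g$ be its value function.

By the standard theory of finite optimal stopping, $g$ is an excessive price vector, and
$$g=V(B),\qquad\text{where }B=\{j\in S\cup Q_0:g_j=r_j\}.$$
Also, $g\ge r$ on $S\cup Q_0$ and $g\ge V(S)$. Unexamined products are cheap, so $g\ge r$ on the whole support of $v$. Put $Q=B\cap Q_0$ and $w=x+\mathbf 1_Q$. Inequality (6) applies with prices $g$ to every product of $B$.

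**Step 1: The policy earns at most $R^g(v)$.** Drive the policy's customers by the same stacks as before, and let $y$ count their moves. The vector $y$ is stable for $v$, so $y\ge y(v)$ by Lemma 2.2.

The policy's revenue is at most the sum of $g$ over the final positions of the customers. Each card is independent of the decision to read it. A move from $j$ therefore lowers this sum by $\mu_j=g_j-\sum_l\rho_{jl}g_l\ge0$ in conditional expectation. The expected number of moves is finite, so the expected final sum is
$$\mathbb E\Big[\sum_{\text{customers}}g_{\text{first choice}}\Big]-\sum_j\mu_j\,\mathbb E[y_j].$$
The same expression with $y(v)$ in place of $y$ equals $R^g(v)$, and it is at least as large.

**Step 2: Passing from $v$ to $w$.** For $w'\ge w$ and $l\in B$, we have $w'\ge\hat x^l$, so $D_l^g(w')\le\bar\tau$. Lemma 3.6 extends this bound to all products. Since $R^g$ is non-decreasing and $v\ge\mathbf 1_Q$,
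$$R^g(v)\le R^g\big(w+(v-\mathbf 1_Q)\big)\le R^g(w)+\bar\tau(|v|-|Q|). \tag{7}$$

**Step 3: Passing from $g$ to $r$.** Let $w^k$ be the restriction of $w$ to its first $k$ coordinates. For $k\in Q$, inequality (6) gives $R^g(w^k)-R^g(w^{k-1})\le\bar\tau$. For $k\in S$ and integer $t\ge1$, we claim that
$$D_k^g(w^{k-1}+te_k)\le D_k(x^{k-1}+te_k)+\bar\tau. \tag{8}$$

Let $A=A(x^{k-1}+te_k)$ and $A'=A(w^{k-1}+te_k)$, so that $A\subseteq A'$. The function $\varphi=g-V^g(A')$ is non-negative. It vanishes on $A'\cup\{0\}$ and is harmonic outside $B\cup A'$. By (1),
$$\varphi_k=\sum_{l\in B}P_k(l,B\cup A')\,\varphi_l .$$
We split this sum in two.

- *Terms with $l<k$.* Here $P_k(l,B\cup A')\le P_k(l,B)$, and the latter is not random. Also, $\mathbb E[\varphi_l]=D_l^g(w^{k-1}+te_k)\le\bar\tau$ by (6). These terms contribute at most $\bar\tau$ in expectation.

- *Terms with $l\ge k$.* Let $\psi=h^k-V(A)$. This function is non-negative and superharmonic outside $A$. We have $g_l=r_l\le h_l^k$ and $V_l^g(A')\ge V_l^g(A)\ge V_l(A)$, so $\varphi_l\le\psi_l$. By (1), applied to the set $B\cup A'\supseteq A$, these terms sum to at most $\psi_k=r_k-V_k(A)$.

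Taking expectations proves (8). Now multiply (8) by $\Pr[U_k(x)\ge t]$ and sum over $t$. This gives
$$R^g(w^k)-R^g(w^{k-1})\le R(x^k)-R(x^{k-1})+\bar\tau x_k .$$
Summing over $k\in S\cup Q$ yields $R^g(w)\le R(x)+\bar\tau(|x|+|Q|)$. With (7) and Step 1, this proves (5). ∎

### 3.6 Rounding

**Lemma 3.7.** *From the final vector $x$ of any run, $O(n)$ oracle calls produce a feasible $u$ with $R(u)\ge R(x)-n\eta$.*

*Proof.* Corollary 2.4 applies to $R$ on vectors supported in $S$. Suppose that $x_i$ and $x_j$ are both fractional. Inside the unit cell containing $x$, the function $R$ is multilinear with non-positive mixed derivatives. It is therefore convex along the direction $e_i-e_j$.

Follow this direction both ways until one of the two coordinates becomes integral, and keep the endpoint with the larger estimate. This preserves $|x|$, removes a fractional coordinate, and loses at most $\eta$.

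If a single fractional coordinate remains at the end, round it up. Revenue does not decrease, and the total becomes $\lceil|x|\rceil\le C$. ∎

## 4 Hardness Under General Constraints

Section 3.4 charges a cheap unit to units of other products, which is a fair exchange when all units have the same size. We now prove Theorem 1.3, which shows that this restriction matters. The reduction starts from the following lemma, proved in Appendix C.

**Lemma 4.1.** *For every constant $\kappa\ge1$ there is a $\Delta$ such that maximum independent set is NP-hard to approximate within factor $\kappa$ in graphs of maximum degree at most $\Delta$ and girth greater than $4(\Delta+1)$.*

Let $G$ be such a graph, with $\nu$ vertices and independence number $\alpha(G)$. Define the constants
$$\ell=\Delta+1,\qquad\sigma=\frac1{5\ell},\qquad\beta=\frac{\sigma}{2\ell^{\ell+1}},\qquad\Lambda=\frac{2}{\sigma^2\beta^{2\ell}}.$$
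Both $1/\beta$ and $\Lambda$ are integers. Greedily assign *levels* $c(i)\in\{1,2,\dots\}$ so that distinct vertices within distance $2\ell$ have different levels. The number of levels is a constant.

**The chain.** The products are the vertices of $G$ and one source $s_i$ for each vertex $i$. The *route* $\Pi_i$ starts at $s_i$, visits the higher-level neighbors of $i$ in decreasing order of level, and ends at $i$. It has $\ell_i\le\ell$ arcs.

Each arc of each route has transition probability $\beta$, and all remaining probability goes to state $0$. Every vertex lies on at most $\ell$ routes, so in-degrees and out-degrees are at most $\ell$. Arcs between vertices decrease the level, so the arcs form an acyclic digraph.

**Demand, prices and sizes.** There is one scenario for each level $c$, with probability $q_c$ proportional to $\sigma^c$. In scenario $c$, exactly $\Lambda^c\beta^{-\ell_i}$ customers start at $s_i$, for each vertex $i$ of level $c$.

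A vertex of level $c$ has price $1/(q_c\Lambda^c)$ and size $\Lambda^{-c}$. The budget is $\nu$. Sources have price $0$ and size $\nu+1$, so they cannot be stocked. The instance has polynomial size.

**Claim 4.2.** *Among directed paths with at most $\ell$ arcs, $\Pi_i$ is the only one that leads to $i$ from the source of a vertex of level $c(i)$.*

*Proof.* Each arc between vertices spans distance at most $2$ in $G$. A path of at most $\ell$ arcs from $s_{i'}$ to $i$ thus places $i'$ within distance $2\ell$ of $i$. If their levels agree, then $i'=i$.

Let $J$ be the incidence graph between vertices and routes. Contracting the matching of pairs $\{i,\Pi_i\}$ turns $J$ into $G$, so $J$ has girth greater than $4\ell$. Split a directed path between vertices into maximal pieces along single routes. If the path has at most $\ell$ arcs, this gives a non-backtracking walk in $J$ of length at most $2\ell$, and the walk determines the path. Two different such walks with the same ends would create a cycle of length at most $4\ell$. The first arc out of $s_i$ is forced, so the claim follows. ∎

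At most $\ell^z$ paths with $z$ arcs end at a given vertex. Hence, in scenario $c=c(i)$, the expected number of walks that reach $i$ other than along $\Pi_i$ is at most
$$\Lambda^c\beta^{-\ell}\sum_{z>\ell}(\ell\beta)^z\le\sigma\Lambda^c. \tag{9}$$

**From independent sets to inventories.** Given an independent set $I$, stock $\Lambda^{c(i)}$ units of each $i\in I$. This respects the budget.

In scenario $c(i)$, the number of walks that follow $\Pi_i$ is binomial with integer mean $\Lambda^{c(i)}$. It is therefore at least its mean with probability at least $1/2$. No neighbor of $i$ is stocked, so in that event $i$ sells out. Each $i\in I$ thus earns at least $1/2$, and the optimum is at least $\alpha(G)/2$.

**From inventories to independent sets.** Let $u$ be feasible. We bound its revenue by comparing the scenario with the level of the product sold.

- *Scenario above the product's level.* A product $i$ of level $c$ earns at most $u_ir_i\sum_{c'>c}q_{c'}\le2\sigma u_i\Lambda^{-c}$. By the budget constraint, the total is at most $2\sigma\nu$.

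- *Scenario below the product's level.* Scenario $c$ has at most $\Lambda^c\beta^{-\ell}$ customers per vertex of level $c$. Every product of higher level costs at most $1/(\sigma\Lambda q_c\Lambda^c)$. The total is at most $\nu\beta^{-\ell}/(\sigma\Lambda)\le\sigma\nu$.

- *Scenario equal to the product's level.* Here a product of level $c$ earns its expected sales divided by $\Lambda^c$.

For the last case, call $i$ *heavy* if $u_i\ge\sigma\Lambda^{c(i)}$. A product that is not heavy earns at most $\sigma$.

Suppose that $i$ has level $c$ and a heavy neighbor $j$ of higher level. Let $X$ count the walks that visit $j$ in scenario $c$. This is a sum of independent indicators with mean at most $\Lambda^c\beta^{-\ell}$, so $\mathbb E[X^2]\le2\Lambda^{2c}\beta^{-2\ell}$. At most $(X-u_j)^+\le X^2/u_j$ customers pass $j$ without buying it. Since $u_j\ge\sigma\Lambda^{c+1}$, their expected number is at most $\sigma\Lambda^c$. Every buyer of $i$ either passes $j$ or is counted in (9), so $i$ earns at most $2\sigma$.

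The heavy vertices with no heavy neighbor of higher level form an independent set $I(u)$. By (9), each of them earns at most $1+\sigma$. Adding all contributions gives
$$R(u)\le|I(u)|+5\sigma\nu=|I(u)|+\nu/\ell .$$

Any maximal independent set has at least $\nu/\ell$ vertices. From $u$ we can therefore construct an independent set of size at least $R(u)/2$. An approximation within factor $\kappa/4$ for the inventory problem would give one within factor $\kappa$ for independent set, which is NP-hard by Lemma 4.1.

For separate upper bounds, require $u_i\le\Lambda^{c(i)}$ and forbid the sources. These bounds imply the budget constraint and permit the inventory built from $I$. The same proof applies. ∎

## 5 Concluding Remarks

**The constants.** We do not prove that $1/2$ is optimal, although improving it requires progress on the single-customer problem. The factor $1/3$ arises from the extra term $\bar\tau|x|$ in (5). We do not know whether this term can be removed.

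**Identically distributed customers.** The reduction in Section 4 uses first choices that vary with the scenario. It leaves open whether a knapsack constraint admits a constant factor under Markov chain choice when customers are identically distributed and only their number is arbitrary.

## A Removing the Evaluation Oracle

Let $\pi_j^{\omega,t}=\sum_i\lambda_i^{\omega,t}P_i(j,\{j\})$ be the probability that the walk of customer $t$ in scenario $\omega$ visits $j$. Define
$$L=\max_{\omega,t,j}\ q_\omega r_j\pi_j^{\omega,t}.$$
If only one unit of $j$ is stocked, it sells whenever some walk visits $j$. Under any policy, a customer can buy only a product on her walk. Therefore
$$L\le\mathrm{OPT}\le\mathrm{OPT}^{\mathrm{ad}}\le nTL .$$
We may assume that $L>0$. Set $\eta=\epsilon L/(2C+n+1)$.

**The estimator.** Given $x$, draw $U(x)$ and simulate every scenario once. Let $A^{\omega,t}$ be the set in stock when customer $t$ of scenario $\omega$ arrives, and put
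$$Y=\sum_\omega q_\omega\sum_{t=1}^{M_\omega}\sum_i\lambda_i^{\omega,t}\,V_i(A^{\omega,t}).$$
Choice probabilities and the values $V_i(A)$ are obtained by solving linear systems, so a sample takes polynomial time.

Within a scenario, a customer's walk is independent of the stock she faces. Hence $\mathbb E[Y]=R(x)$. Since $P_i(j,A)\le P_i(j,\{j\})$ for $j\in A$, we also have $0\le Y\le nTL$ in every realization, however rare the valuable purchases are.

By Hoeffding's inequality, the mean of $O((nTL/\eta)^2\log(1/\delta'))$ samples is within $\eta/2$ of $R(x)$, with probability at least $1-\delta'$. The ratio $nTL/\eta$ is polynomial in the input size and $1/\epsilon$.

**Proof of Theorem 1.1.** Run the algorithm of Section 3 for every positive multiple $\tau$ of $\eta$ up to $nTL$. Return the resulting vector with the largest estimated revenue. The number of oracle calls is polynomial. With fresh samples for each call and a suitable $\delta'$, all estimates are accurate with probability at least $1-\delta$.

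For either choice of $(Z,c)$ we have $\eta\le Z/(cC)\le nTL$, so some threshold meets the hypothesis of Theorem 3.1. The final selection loses at most $\eta$. The output therefore earns at least
$$Z/c-(2C+n+1)\eta=Z/c-\epsilon L\ge(1/c-\epsilon)Z. \qquad ∎$$

## B Mixtures of Markov Chains

In a mixture, each of $K$ classes has its own transition matrix. Within a scenario, each customer independently draws a class and a first choice from a listed distribution. An adaptive policy may observe both.

Let $\mathcal I_k$ be the single-chain instance in which all customers outside class $k$ have first choice $0$. Let $R_k$ be its revenue function and $Z_k$ its adaptive optimum.

**Upper bound.** Any policy for the mixture earns at most $Z_k$ from class $k$. Indeed, a policy for $\mathcal I_k$ can sample the other customers conditionally on the first choices it observes. It can then simulate them and withhold the units they would buy. Thus the adaptive optimum of the mixture is at most $K\max_kZ_k$.

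**Lower bound.** Every inventory $u$ earns at least $R_k(u)$ in the mixture. To see this, fix all walks. We claim that the remaining inventory in the mixture is always coordinatewise at most that in $\mathcal I_k$.

Customers of other classes preserve this inequality. A class-$k$ customer could violate it only by buying, in $\mathcal I_k$, a product $j$ whose two remaining inventories are equal. But then $j$ is also in stock in the mixture, where the available set is no larger, so she buys $j$ there too. Hence every product sells at least as many units in the mixture.

**Proof of Corollary 1.2.** Apply Theorem 1.1 to each $\mathcal I_k$, with accuracy $\epsilon/3$ and failure probability $\delta/K$. Each run also supplies an estimate of $R_k$ at its output, with error at most $\epsilon Z_k/3$. The output with the largest estimate earns at least $(1/3-\epsilon)\max_kZ_k$. The upper bound completes the proof. ∎

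## C Proof of Lemma 4.1

Alon et al. (1995) show that, for every $\kappa$, there is a $\Delta_0$ such that maximum independent set is NP-hard to approximate within factor $2\kappa$ in graphs of maximum degree $\Delta_0$. Given such a graph $G_0=(V_0,E_0)$, color it with $\chi=\Delta_0^2+1$ colors so that distinct vertices within distance $2$ have different colors. Set $\Delta=16\chi^3$.

**A fixed auxiliary graph.** We need a $\chi$-partite graph $H$, with parts of a common size $N$, that has three properties:

- Its maximum degree is at most $\Delta$.
- Its girth exceeds $4(\Delta+1)$.
- Any two sets of at least $N/\chi$ vertices, lying in two different parts, are joined by an edge.

Existence follows from the deletion method of Erdős (1959). Join each pair of parts by $16\chi^2$ independent uniformly random perfect matchings. Two fixed sets as above span at least $16N$ edges in expectation. By the Chernoff bound for sums of independent hypergeometric variables, they span fewer than $8N$ with probability at most $e^{-2N}$. There are at most $\chi^24^N$ pairs of sets, so for large $N$ all pairs span at least $8N$ edges with high probability.

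The expected number of cycles of length at most $4(\Delta+1)$, counting double edges, is bounded independently of $N$. With high probability there are fewer than $N$ of them. Deleting one edge from each gives $H$. This graph depends only on $\kappa$.

**The reduction.** Let $G$ have a vertex $(v,a)$ for every $v\in V_0$ and every $a$ in the part of $H$ indexed by the color of $v$. Join $(v,a)$ and $(v',a')$ when $vv'\in E_0$ and $aa'$ is an edge of $H$.

The neighbors of a vertex of $G_0$ have distinct colors, so the projection from $G$ to $H$ is injective on each neighborhood. Hence $G$ has maximum degree at most $\Delta$, and its girth is at least that of $H$.

Clearly $\alpha(G)\ge N\alpha(G_0)$. Conversely, let $I$ be independent in $G$. The vertices of $G_0$ with at least $N/\chi$ copies in $I$ form an independent set $I_0$, and
$$|I|\le N|I_0|+N|V_0|/\chi .$$
The largest color class of $G_0$ is an independent set of size at least $|V_0|/\chi$. The larger of this class and $I_0$ thus has at least $|I|/(2N)$ vertices. An approximation within factor $\kappa$ in $G$ therefore gives one within factor $2\kappa$ in $G_0$. ∎
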